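# A Quadratic Small-Gain Theorem for Interconnected Quantum Reservoir Computers with Reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-gain conditions for quantum reservoir computers with reset and expectation-value feedback allow a feedback strength inversely proportional to the memory length $\tau$. This paper shows that the true worst-case threshold has order $\tau^{-1/2}$ when the feedback enters through channels of bounded Fisher information. For any network, we give an explicit number determined by the mixing weights and the Fisher bounds. If it is below one, every network with these data is exponentially convergent. If it is above one, some such network has two equilibria. This yields spectral radius tests that are quadratic in the feedback strengths, with best possible constants $4/\pi$ in general and $8$ for logistic encodings. We also treat symmetric two-node logistic loops of fixed dimension $d\ge2$, whose channels may depend on the input. The threshold has order $\tau^{-1/2}$ for quantum nodes, but order $(\ln\tau)^{2-d}$ for classical nodes.

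**Index Terms.** Convergent dynamics; Quantum reservoir computing; Small-gain; Fisher information.

## I. Introduction

A reservoir computer must forget its initial condition in order to define an input-output map. This requirement is known as the convergence, or echo-state, property [3]. A quantum reservoir computer (QRC) [4] can meet it by being reset to a fixed state with a small probability at each step [5]. Reset alone no longer suffices once measured expectation values are fed back, as they are in a growing number of architectures [6]–[8].

Chen and Nurdin [1] derive a small-gain theorem for convergent systems and apply it to two QRCs that drive each other through logistic mixtures of quantum channels. Let $n_j$ be the number of qubits of QRC $j$, and let $\tau_j$ be the mean number of feedback operations between its resets. Their condition amounts to
$$n_1n_2\,\tau_1\tau_2<4. \tag{1}$$
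A similar constraint for one QRC appears in [2], where relaxing it is left for future work. These conditions do not involve the channels, which is useful because reservoir dynamics are usually random or poorly known. However, they make long memory expensive.

This paper asks for the best condition that is independent of the channels, and whether it changes when the reservoirs are classical. We find that (1) has the wrong exponent. It can be replaced by
$$n_1n_2\sqrt{(\tau_1+\tfrac12)(\tau_2+\tfrac12)}<8. \tag{2}$$
Theorem 3 gives the exact threshold, apart from the case of equality, for networks whose feedback channels have prescribed Fisher bounds. Theorem 5 locates the threshold for logistic channels up to a shift of $\pm\frac12$ in the memory lengths. Theorem 13 separates quantum from classical nodes of fixed dimension. The converse statements are worst-case results: the channels, reset states and observables may be chosen freely.

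Linear conditions like (1) also occur for nonlinear Markov chains. Butkovsky [9] shows that such a condition is sharp when only a Dobrushin constant and a Lipschitz constant are known. Multi-step refinements [10] need further knowledge of the kernel. Fisher information has recently been used to study the training and memory of QRCs [11], [12], and [11] locates the stability edge of a particular feedback QRC numerically. To our knowledge, no convergence criterion of square-root order has been given.

Several ingredients are borrowed. The linear growth of Fisher information under repeated use of a noisy channel is the standard quantum limit of metrology [13]–[15], and Lemma 6(i) adapts its proof. Related response bounds hold for Markov processes [16]. The use of a qubit as an analog counter of coin flips is due to Aaronson and Drucker [17], who contrast it with the Hellman–Cover bound for classical automata. Our classical result reduces the feedback problem to known estimates for branching programs [18]–[20]. The contributions here are the closed-loop thresholds, their constants and the networks that attain them.

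**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the trace norm. A channel is a completely positive trace-preserving map. It does not increase the trace distance between density operators. The spectral radius is $\operatorname{spr}$, vector inequalities are entrywise, $x_+=\max\{x,0\}$, $\iota=\sqrt{-1}$ and $g(x)=1/(1+e^{-x})$. We write $\|w_{[k_0,k]}\|=\max_{k_0\le l\le k}\|w(l)\|$, taken to be zero for an empty interval.

## II. Network model and stability concepts

For $k\in\mathbb Z$ and $i=1,\dots,m$, consider
$$
\begin{aligned}
\rho_i(k+1)&=\epsilon_i\phi_i+\epsilon_{i0}\,\mathcal W_i(w(k))\rho_i(k)+\sum_{j=1}^m\epsilon_{ij}\,\mathcal T_{ij}(y_j(k),w(k))\rho_i(k),\\
y_i(k)&=\operatorname{Tr}(O_i\rho_i(k)).
\end{aligned}\tag{3}
$$
Here $\rho_i(k)$ and $\phi_i$ are density operators on a finite-dimensional space, $O_i$ is Hermitian with $\|O_i\|\le1$, and $w$ is a bounded input. The weights are nonnegative, with $\epsilon_i>0$ and $\epsilon_i+\sum_{j=0}^m\epsilon_{ij}=1$. The maps $\mathcal W_i(w)$ and $\mathcal T_{ij}(y,w)$ are channels. Applied to any density operator, they are assumed $\ell$-Lipschitz in $w$ in trace norm, uniformly in $y$. As in [1], the model describes ensembles, so exact expectation values are fed back.

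We call $\mathcal T_{ij}$ a *port* and $\tau_{ij}=\epsilon_{ij}/\epsilon_i$ its *memory length*. For network states, let $\|\rho-\bar\rho\|_1=\max_i\|\rho_i-\bar\rho_i\|_1$. The next definition specializes those of [1].

**Definition 1.** Network (3) is *uniformly convergent* (UC) if each input $w$ admits a unique solution $\rho^*$ defined on all of $\mathbb Z$, and all solutions approach $\rho^*$ with a $\mathcal{KL}$ bound independent of $w$ and of the initial time. It is *exponentially uniformly input-to-state convergent* (exponentially UISC) if, moreover, there are $C,c\ge0$ and $\lambda\in(0,1)$ such that
$$\|\rho^*(k)-\bar\rho(k)\|_1\le C\lambda^{k-k_0}\|\rho^*(k_0)-\bar\rho(k_0)\|_1+c\,\|(w-\bar w)_{[k_0,k-1]}\|$$
for all inputs $w,\bar w$, all $k\ge k_0$ and every solution $\bar\rho$ with input $\bar w$.

Exponential UISC implies the uniform input-to-output convergence of [1]. We say that (3) *has two equilibria* if some constant input admits two constant solutions with different outputs. Such a network is not UC.

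**Definition 2.** A port $\mathcal T$ has *Fisher bound* $F$ if, for each $w$, there is a $C^1$ family of isometries $V(y):\mathbb C^d\to\mathbb C^d\otimes\mathbb C^{d'}$, $y\in[-1,1]$, such that
$$\mathcal T(y,w)\rho=\operatorname{Tr}_2\big(V(y)\rho V(y)^\dagger\big),\qquad V^\dagger V'=0,\qquad 4\|V'\|^2\le F.$$
It is *logistic with slope* $\kappa\ge0$ if, for some channels $T^\pm(w)$ and offset $\zeta(w)$,
$$\mathcal T(y,w)=p\,T^+(w)+(1-p)\,T^-(w),\qquad p=g(\kappa y+\zeta(w)).$$

The condition $V^\dagger V'=0$ is the usual hypothesis for the standard quantum limit [13]–[15]. Two examples will be needed.

- A logistic port has Fisher bound $\kappa^2/4$. Take $V=\sqrt p\,V_+\oplus\sqrt{1-p}\,V_-$, where $V_\pm$ dilate $T^\pm$ with orthogonal environments. Then $V^\dagger V'=0$ and $4\|V'\|^2=\kappa^2p(1-p)$.
- Let $q(x)=(\cos\frac x2,\sin\frac x2)$. A port that prepares a qubit in the state $q(\sqrt F\,y)$, and then applies a fixed channel to the node and this qubit, has Fisher bound $F$. This holds because $q^\dagger q'=0$ and $\|q'\|=\frac12$.

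## III. A quadratic small-gain theorem

Let $Q$ be exponentially distributed with mean one. Given $Q$, let $N_{i1},\dots,N_{im}$ be independent Poisson variables with means $\tau_{ij}Q$. Then
$$\mathbb E\prod_j z_j^{N_{ij}}=\frac1{1+\sum_j\tau_{ij}(1-z_j)},\qquad z_j\in[-1,1]. \tag{4}$$
Appendix A shows that $N_{ij}$ counts the uses of port $j$ since the last reset of node $i$. For $s\in\mathbb R^m_{\ge0}$, define
$$\Gamma_i(s)=\mathbb E\Big[\Big(\sum_jN_{ij}F_{ij}s_j^2\Big)^{1/2}\Big],\qquad r(\Gamma)=\inf_{s>0}\max_i\frac{\Gamma_i(s)}{s_i}.$$
The map $\Gamma$ is continuous and positively homogeneous.

**Theorem 3.** *Fix the weights in (3) and numbers $F_{ij}\ge0$.*

*(i) If $r(\Gamma)<1$, every network whose ports have Fisher bounds $F_{ij}$ is exponentially UISC. The constants depend only on the weights, the $F_{ij}$ and $\ell$.*

*(ii) If $r(\Gamma)>1$, some network whose ports have Fisher bounds $F_{ij}$ has two equilibria.*

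*(iii) In all cases,*
$$\frac\pi4\operatorname{spr}\big[(\tau_{ij}-1)_+F_{ij}\big]\le r(\Gamma)^2\le\frac\pi4\operatorname{spr}\big[\tau_{ij}F_{ij}\big].$$

**Remark 4.** Thus $\operatorname{spr}[\tau_{ij}F_{ij}]<4/\pi$ ensures exponential UISC. The constant cannot be increased: take $m=1$ and $F_{11}=c/\tau_{11}$ with $c>4/\pi$, and let $\tau_{11}$ be large.

For logistic ports, Remark 4 gives the test $\operatorname{spr}[\tau_{ij}\kappa_{ij}^2]<16/\pi$. The next theorem shows that, for long memory, the correct constant for this smaller class is $8$.

**Theorem 5.** *Fix the weights in (3) and slopes $\kappa_{ij}\ge0$, with $\kappa_{ij}=0$ whenever $\tau_{ij}=0$. Let*
$$M^+=\big[(\tau_{ij}+\tfrac12)\kappa_{ij}^2\big],\qquad M^-=\big[(\tau_{ij}-\tfrac12)_+\kappa_{ij}^2\big].$$

*(i) If $\operatorname{spr}M^+<8$, every network with logistic ports of these slopes is exponentially UISC.*

*(ii) If $\operatorname{spr}M^->8$, some such network has two equilibria. Its nodes can be taken to have $n$ qubits, for any $n\ge6$ with*
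$$(1-7\cdot2^{-n/2})^2\operatorname{spr}M^->8,$$
*and its channels $T^\pm_{ij}$ can be taken to be products of single-qubit rotations.*

The number of qubits in (ii) depends only on $\operatorname{spr}M^-$, and not on the memory lengths or the size of the network.

The idea of the proofs is to view each node as a random circuit restarted at the last reset. Perturbations entering at different times are then orthogonal, so their squares add. We use three lemmas, proved in Appendices A–C. An *open-loop node* is one equation of (3) with the $y_j(k)$ replaced by free signals $v_j(k)\in[-1,1]$. When a node is fixed, we drop the index $i$.

**Lemma 6.** *Let $\rho,\bar\rho$ be solutions of an open-loop node with the same input and the same state at time $k_0$. Suppose that their signals satisfy $|v_j-\bar v_j|\le s_j$ on $[k_0,k-1]$.*

*(i) If the ports have Fisher bounds $F_j$, then $\|\rho(k)-\bar\rho(k)\|_1\le\mathbb E\big[(\sum_jN_jF_js_j^2)^{1/2}\big]$.*

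*(ii) If the ports are logistic, then $\|\rho(k)-\bar\rho(k)\|_1^2\le\frac18\sum_{j:\tau_j>0}(\tau_j+\frac12)\kappa_j^2s_j^2$.*

**Lemma 7.** *Let $a_j\ge0$, and let $\sigma_{jl}$ be independent uniform signs, independent of the $N_j$. Put $R=(\sum_jN_ja_j^2)^{1/2}$ and $S=\frac12\sum_ja_j\sum_{l=1}^{N_j}\sigma_{jl}$. Then*
$$\frac\pi4\sum_j\frac{\tau_j^2a_j^2}{\tau_j+1}\le(\mathbb ER)^2\le\frac\pi4\sum_j\tau_ja_j^2,\qquad(\mathbb E|S|)^2\ge\frac18\sum_j\frac{\tau_j^2a_j^2}{\tau_j+\frac12}.$$

The third lemma closes the loop. Its first part is a standard weighted small-gain argument; compare [1], [21].

**Lemma 8.** *Consider (3) with ports continuous in $y$.*

*(i) Let $s>0$ and $\gamma\in(0,1)$. Suppose that, for each $i$ and $\delta\ge0$, two solutions of open-loop node $i$ with the same input and initial state stay within trace-norm distance $\gamma\delta s_i$ as long as their past signals satisfy $|v_j-\bar v_j|\le\delta s_j$ for all $j$. Then (3) is exponentially UISC, with constants depending only on $s$, $\gamma$, $\ell$ and the $\epsilon_i$.*

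*(ii) Fix a constant input, and let $\Phi_i(v)$ be the stationary output of open-loop node $i$ under constant signals $v$. Suppose that $\Phi(0)=0$. Suppose also that some nonzero $s\ge0$ satisfies $\frac{d}{d\delta}\Phi_i(\delta s)|_{\delta=0}>s_i$ whenever $s_i>0$. Then (3) has two equilibria after each $O_i$ is multiplied by a suitable number in $[0,1]$.*

**Proof of Theorem 3.** (i) Choose $s>0$ and $\gamma\in(0,1)$ with $\Gamma(s)\le\gamma s$. Lemma 6(i) and homogeneity give the hypothesis of Lemma 8(i).

(ii) For $\eta>0$, apply Brouwer's theorem on the unit simplex to the normalization of $s\mapsto\Gamma(s)+\eta\mathbf 1$. This gives $s^\eta>0$ with $\Gamma(s^\eta)+\eta\mathbf 1=\lambda_\eta s^\eta$, and necessarily $\lambda_\eta\ge r(\Gamma)$. A limit point as $\eta\to0$ is a nonzero $s\ge0$ with $\Gamma(s)\ge r(\Gamma)s$.

Fix a node and an integer $L$. Let its Hilbert space be $\bigoplus_a(\mathbb C^2)^{\otimes|a|}$, where $a$ ranges over words of length $|a|\le L$ in the letters $1,\dots,m$. The reset state is the empty word, and $\mathcal W$ is the identity. Port $j$ prepares the qubit $q(\sqrt{F_j}\,v_j)$ and measures the word $a$. If $|a|<L$, it appends the letter $j$ and the qubit. Otherwise it discards the qubit. This port has Fisher bound $F_j$.

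Under the constant signals $\delta s$, the stationary state is
$$\bigoplus_aP(a)\,\Psi_a(\delta)\Psi_a(\delta)^\dagger,\qquad\Psi_a(\delta)=\bigotimes_{l=1}^{|a|}q\big(\delta\sqrt{F_{a_l}}\,s_{a_l}\big).$$
Here $P$ is the law of the word of port labels since the last reset, truncated after $L$ letters. The vector $\xi_a=\Psi_a'(0)$ is orthogonal to $\Psi_a(0)$, and $4\|\xi_a\|^2=\sum_lF_{a_l}s_{a_l}^2$. Take
$$O=\bigoplus_a\frac{\Psi_a(0)\xi_a^\dagger+\xi_a\Psi_a(0)^\dagger}{\|\xi_a\|},$$
with a zero block when $\xi_a=0$. Then $\|O\|\le1$, $\Phi_i(0)=0$, and
$$\tfrac{d}{d\delta}\Phi_i(\delta s)\big|_{\delta=0}=\sum_a2P(a)\|\xi_a\|.$$
By monotone convergence, this tends to $\Gamma_i(s)$ as $L\to\infty$. Since $\Gamma_i(s)>s_i$ whenever $s_i>0$, Lemma 8(ii) applies for large $L$.

(iii) Apply Lemma 7 with $a_j^2=F_{ij}s_j^2$, and use $\tau^2/(\tau+1)\ge(\tau-1)_+$. Both bounds then follow from the Collatz–Wielandt formula $\operatorname{spr}M=\inf_{u>0}\max_i(Mu)_i/u_i$ for nonnegative matrices, with $u_j=s_j^2$. ∎

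**Proof of Theorem 5.** (i) Choose $u>0$ and $\gamma\in(0,1)$ with $M^+u\le8\gamma^2u$. Apply Lemmas 6(ii) and 8(i) with $s_j=\sqrt{u_j}$.

(ii) We first construct the observable. Let $d=2^n$ and $H=\operatorname{diag}(0,1,\dots,d-1)$. By binary expansion, $e^{-\iota\theta H}$ is a product of single-qubit rotations, up to a phase. Put $\chi_\theta=d^{-1/2}e^{-\iota\theta H}\mathbf 1$ and
$$O=\frac d{2\pi}\int_{-\pi}^\pi\operatorname{sgn}(\alpha)\,\chi_\alpha\chi_\alpha^\dagger\,d\alpha,\qquad f(\theta)=\chi_\theta^\dagger O\chi_\theta.$$
Without the sign, the first expression equals $I$, so $\|O\|\le1$. The function $f$ is odd, and $|\chi_\theta^\dagger\chi_\alpha|\le1/(d\,|\sin\frac{\alpha-\theta}2|)$. Hence, for $0<\theta\le\pi/2$,
$$1-f(\theta)\le\frac1{\pi d}\int_\theta^{\theta+\pi}\frac{dx}{\sin^2(x/2)}=\frac4{\pi d\sin\theta}\le\frac2{d\,\theta}.$$
For $|\theta|>\pi/2$, we use $|f|\le1$ and $2|\theta|\le4\theta^2/\pi$. Together these give
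$$\theta f(\theta)\ge|\theta|-\frac2d-\frac{4\theta^2}\pi\qquad(\theta\in\mathbb R). \tag{5}$$

Let $u\ge0$ be a Perron eigenvector of $M^-$, and put $s_j=\sqrt{u_j}$. Nodes with $s_i=0$ are given identity channels and the zero observable. For a node with $s_i>0$, let $a_j=\kappa_{ij}s_j$ if $\tau_{ij}>\frac12$, and $a_j=0$ otherwise. Give it the observable $O$, the reset state $\chi_0\chi_0^\dagger$ and the identity as $\mathcal W$. Let its offsets vanish, and let $T_j^\pm$ be conjugation by $e^{\mp\iota\omega a_jH/2}$, with $\omega>0$ to be chosen.

At zero signals, the stationary state is $\mathbb E[\chi_{\omega S}\chi_{\omega S}^\dagger]$, with $S$ as in Lemma 7. By symmetry, $\Phi_i(0)=0$. Under the signals $\delta s$, a sign at a port with $a_j>0$ equals $\sigma$ with probability $g(\sigma\delta a_j)$. The logarithmic derivative of this probability at $\delta=0$ is $\sigma a_j/2$. The other ports act as the identity. Therefore, by (5),
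$$\tfrac d{d\delta}\Phi_i(\delta s)\big|_{\delta=0}=\mathbb E[Sf(\omega S)]\ge\mathbb E|S|-\frac2{d\,\omega}-\frac{4\omega}\pi\mathbb ES^2.$$
For $\tau>\frac12$ we have $\tau^2/(\tau+\frac12)\ge\max\{\tau/2,\tau-\frac12\}$. Since $\mathbb ES^2=\frac14\sum_j\tau_ja_j^2$, Lemma 7 gives
$$\mathbb ES^2\le4(\mathbb E|S|)^2,\qquad(\mathbb E|S|)^2\ge\tfrac18s_i^2\operatorname{spr}M^-.$$
With the best $\omega$, the derivative is thus at least
$$\Big(1-4\sqrt{\tfrac8{\pi d}}\Big)\mathbb E|S|\ge\Big(1-\frac7{\sqrt d}\Big)\sqrt{\frac{\operatorname{spr}M^-}8}\;s_i>s_i.$$
Lemma 8(ii) completes the proof. ∎

## IV. Applications

### A. Feedback margins of logistic QRCs

The interconnected QRC of [1] is (3) with $m=2$, no self-loops and $O_j=n_j^{-1}\sum_lZ_l$, where $Z_l$ is the Pauli-$Z$ operator on qubit $l$. Its slopes are $\kappa_{12}=n_2$ and $\kappa_{21}=n_1$, and its memory lengths are $\tau_1=\tau_{12}$ and $\tau_2=\tau_{21}$. Theorems 5(i) and 3(i) give the following.

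**Corollary 9.** *The interconnected QRC of [1] is exponentially UISC if (2) holds, or if*
$$n_1n_2\,\mathbb E\sqrt{N_{12}}\;\mathbb E\sqrt{N_{21}}<4.$$

Since $\mathbb E\sqrt N<\mathbb EN$ for a geometric variable with positive mean, the last condition is a strict relaxation of (1).

**Example 10.** Take two one-qubit nodes with observable $Z$, common memory length $\tau>\frac16$ and common slope $\kappa$. Let $\mathcal W$ be the identity, let the offsets vanish, and let the reset state be $|+\rangle$. Let $T^\pm$ rotate the Bloch vector by $\pm\alpha$ in the $X$–$Z$ plane.

The stationary output is $\Phi(v)=\mathbb E\sin(\alpha\Sigma)$, where $\Sigma$ is the sum of the signs drawn since the last reset. Thus $\Phi(0)=0$ and, by (4),
$$\Phi'(0)=\frac\kappa2\mathbb E[\Sigma\sin(\alpha\Sigma)]=\frac{\kappa\tau\sin\alpha}{2(1+\tau(1-\cos\alpha))^2}.$$
Choosing $\alpha\in(0,\pi)$ with $\tau(1-\cos\alpha)=\frac13$ gives $\Phi'(0)^2=\frac{27}{512}\kappa^2(\tau-\frac16)$. If $\kappa^2(\tau-\frac16)\ge19$, then $\Phi'(0)>1$. Since $\Phi(1)\le1$, the map $\Phi$ has a positive fixed point, and the loop has two equilibria.

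For $\kappa=1$, this loop belongs to the model of [1]. In that model with $n_1=n_2=1$ and $\tau_1=\tau_2=\tau$, condition (1) certifies $\tau<2$, condition (2) certifies $\tau<7.5$, and convergence can fail at $\tau=20$.

**Example 11.** The autoregressive QRC of [2], with one exogenous input and reset probability $\epsilon$, is (3) with $m=1$ and $\tau=(1-\epsilon)/(2\epsilon)$. Its slope $\kappa$ is the sum of the absolute readout weights. The constraint in [2] requires $\kappa<2/\tau$.

For $\epsilon=0.01$, that limit is about $0.0404$, whereas Theorem 5(i) allows every $\kappa<0.4$. By Theorem 5(ii), no criterion valid for all channels, reset states and observables allows $\kappa=0.405$.

### B. Feedback through noisy rotations

Feedback is often applied as a rotation angle. With dephasing about the same axis, such a gate has a Fisher bound [13].

**Example 12.** Consider the qubit gate that preserves the diagonal and multiplies $\rho_{01}$ by $\eta e^{-\iota\kappa y}$, where $0<\eta<1$. Put $\mu=\sqrt{1-\eta^2}$, $c_\pm=\sqrt{(1\pm\mu)/2}$ and $z=e^{\iota\kappa y/(2\mu)}$. A dilation is $V|a\rangle=|a\rangle\otimes e_a$, with
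$$e_0=e^{-\iota\kappa y/2}(c_+z,\;c_-\bar z),\qquad e_1=e^{\iota\kappa y/2}(c_-z,\;c_+\bar z).$$
It satisfies $V^\dagger V'=0$ and $4\|V'\|^2=\kappa^2\eta^2/(1-\eta^2)$.

Fisher bounds add under composition, by the orthogonality argument in Appendix A. Suppose that a single node has a port made of $n$ such gates, interleaved with arbitrary channels independent of $y$. By Remark 4, it is exponentially UISC if
$$\kappa^2<\frac{4(1-\eta^2)}{\pi\eta^2\,n\,\tau}.$$
The noise is essential. A noiseless rotation of one qubit can produce the stationary output $\mathbb E\sin(\kappa Nv)$. This has slope $\kappa\tau$ at zero, so two equilibria appear as soon as $\kappa>1/\tau$.

### C. Classical and quantum nodes of fixed dimension

A *symmetric loop* is (3) with $m=2$, $\epsilon_{i0}=\epsilon_{ii}=0$, $\tau_{12}=\tau_{21}=\tau$ and logistic ports of common slope $\kappa$. As in Definition 2, its channels and offsets may depend on the input.

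Let $\kappa_{\rm q}(d,\tau)$ be the infimum of the slopes for which some symmetric loop with $d$-level nodes is not UC. Define $\kappa_{\rm c}(d,\tau)$ in the same way for *classical* nodes, whose states are probability vectors in $\mathbb R^d$ and whose channels are stochastic matrices.

**Theorem 13.** *Fix $d\ge2$. For all $\tau\ge1$,*
$$\sqrt{\frac8{\tau+\frac12}}\le\kappa_{\rm q}(d,\tau)\le\sqrt{\frac{19}{\tau-\frac16}}.$$
*In contrast, there are $c_d,C_d>0$ such that, for all sufficiently large $\tau$,*
$$\frac{c_d}{(\ln\tau)^{d-2}}\le\kappa_{\rm c}(d,\tau)\le\frac{C_d}{(\ln\tau)^{d-2}}.$$

The quantum bounds follow from Theorem 5(i) and Example 10, with the qubit embedded in $\mathbb C^d$. The classical bounds are proved in Appendix D.

In particular, fix $d$ and let $\tau$ be large. At $\kappa=5/\sqrt\tau$, a loop of two qubits can lose the echo-state property, while every symmetric loop of $d$-state classical nodes retains it.

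## V. Conclusion

For reservoirs with reset and feedback ports of bounded Fisher information, the worst-case small-gain condition is quadratic in the feedback strengths and linear in the memory lengths. We determined the threshold exactly, except for the case $r(\Gamma)=1$, and found its sharp long-memory constants for general and for logistic ports. For long memory, this enlarges the certified feedback range of [1], [2] by a factor of order $\sqrt\tau$ per reservoir. In symmetric logistic loops, single qubits already attain the worst-case order, while classical nodes of fixed size do not. The best constant in a fixed quantum dimension remains open.

## Appendix A

**Proof of Lemma 6.** Draw independent labels $J_l$, for $l<k$, equal to "reset", $0,1,\dots,m$ with probabilities $\epsilon,\epsilon_0,\epsilon_1,\dots,\epsilon_m$. At time $l$, apply the reset, $\mathcal W$ or the port indicated by $J_l$. By linearity, the open-loop state is the expectation of the resulting random state.

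The numbers $N_j$ of labels $j$ since the last reset have generating function $\epsilon/(1-\epsilon_0-\sum_{j\ge1}\epsilon_jz_j)$, which is (4). Let $\Lambda$ be the set of times in $[k_0,k-1]$ that carry a port label and follow the last reset. At most $N_j$ of them have label $j$.

For $\theta\in[0,1]$, let $\rho^\theta$ be the state at time $k$ under the signals $v+\theta(\bar v-v)$. It suffices to bound $\|\partial_\theta\rho^\theta\|_1$ uniformly in $\theta$.

(i) Condition on the labels. Purify the state after the last reset, or the initial state if there is no reset in $[k_0,k-1]$. Dilate each later channel with a fresh environment, using Definition 2 for the ports. The conditional state is then a partial trace of $\psi\psi^\dagger$, where $\psi$ is a product of isometries applied to a fixed unit vector.

We have $\partial_\theta\psi=\sum_{l\in\Lambda}\xi_l$, where $\xi_l$ is obtained by differentiating the isometry at time $l$. If $l<l'$, then $\xi_l^\dagger\xi_{l'}=0$. Indeed, the isometries after time $l'$ cancel and leave a factor $V^\dagger V'=0$ at time $l'$. Also, $4\|\xi_l\|^2\le F_{J_l}s_{J_l}^2$. Hence
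$$\|\partial_\theta(\psi\psi^\dagger)\|_1\le2\|\partial_\theta\psi\|\le\Big(\sum_jN_jF_js_j^2\Big)^{1/2}.$$
Taking the partial trace and averaging over the labels proves (i).

(ii) At each $l\in\Lambda$, draw an independent bit $X_l$ whose mean $p_l$ is the logistic weight of the port. Apply $T^+$ if $X_l=1$, and $T^-$ otherwise. Given the labels and bits, the final density operator $\hat\rho$ does not depend on $\theta$. Since $g'=g(1-g)$,
$$\partial_\theta\rho^\theta=\mathbb E[Y\hat\rho],\qquad Y=\sum_{l\in\Lambda}c_l(X_l-p_l),\qquad c_l=\kappa_{J_l}\big(\bar v_{J_l}(l)-v_{J_l}(l)\big).$$
Thus $\|\partial_\theta\rho^\theta\|_1\le\mathbb E|Y|$.

Below, sums run over the $j\ge1$ with $\tau_j>0$. Put $a_j=\kappa_js_j$ and $b=(\frac18\sum_j(\tau_j+\frac12)a_j^2)^{1/2}$. We may assume $b>0$. The numbers $t_j=(\tau_j+\frac12)a_j^2/(8b^2)$ sum to one, and $\ln(1+1/\tau)\ge1/(\tau+\frac12)$. Bernoulli's inequality therefore gives
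$$\sum_j\tau_j\big(e^{a_j^2/(8b^2)}-1\big)\le\sum_j\tau_j\big((1+1/\tau_j)^{t_j}-1\big)\le1. \tag{6}$$

Define $B(x)=|x|+be^{-|x|/b}$. Since $\sinh t\ge t$ for $t\ge0$, we have $B(x)\le x+be^{-x/b}$ for every real $x$. If $\xi$ has mean zero and lies in an interval of length $a_j$, Hoeffding's lemma [22] states that $\mathbb Ee^{t\xi}\le e^{t^2a_j^2/8}$ for all real $t$. It follows that
$$\mathbb EB(x+\xi)\le|x|+be^{-|x|/b}e^{a_j^2/(8b^2)} \tag{7}$$
for $x\ge0$, and by symmetry for all $x$.

We claim that $\mathbb E|x+Y|\le B(x)$ for all $x$, and argue by induction on $k-k_0$. For $k=k_0$, we have $Y=0$. Otherwise, let $Y'$ be the corresponding sum for time $k-1$, which is independent of the label and bit drawn at time $k-1$. A reset at that time gives $Y=0$. The label $0$ gives $Y=Y'$. A label $j$ gives $Y=Y'+\xi$, with $\xi$ as in (7). By the induction hypothesis, (7) and (6),
$$\mathbb E|x+Y|\le|x|+be^{-|x|/b}\Big[1-\epsilon+\epsilon\sum_j\tau_j\big(e^{a_j^2/(8b^2)}-1\big)\Big]\le B(x).$$
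Taking $x=0$ gives $\mathbb E|Y|\le b$. ∎

## Appendix B

**Proof of Lemma 7.** Jensen's inequality gives $\mathbb E[R\mid Q]\le(Q\sum_j\tau_ja_j^2)^{1/2}$. Since $\mathbb E\sqrt Q=\sqrt\pi/2$, the upper bound follows.

For the lower bounds, we reduce to one port through an integral formula, in the spirit of Haagerup's proof of the Khintchine inequality [23]. Recall that
$$|x|=\frac1{\sqrt\pi}\int_0^\infty\frac{1-e^{-x^2t^2}}{t^2}\,dt=\frac2\pi\int_0^\infty\frac{1-\cos xt}{t^2}\,dt.$$
Let $h(x)=x/(1+x)$. By (4), both $\mathbb ER$ and $\mathbb E|S|$ have the form
$$A=\alpha\int_0^\infty h\Big(\sum_j\tau_ju(a_jt)\Big)\frac{dt}{t^2},$$
where $(\alpha,u(t))$ is $(\pi^{-1/2},1-e^{-t^2})$ or $(2/\pi,1-\cos\frac t2)$, respectively. Let $A_1(\tau)$ be the value for one port with $a=1$.

In the first case, $u(t)\ge t^2/(1+t^2)$, so
$$A_1(\tau)\ge\frac1{\sqrt\pi}\int_0^\infty\frac{\tau\,dt}{1+(1+\tau)t^2}=\frac{\sqrt\pi\,\tau}{2\sqrt{1+\tau}}.$$
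In the second case, substitute $t=4x$ and use $\sum_{n\in\mathbb Z}(x+n\pi)^{-2}=\sin^{-2}x$. This gives
$$A_1(\tau)=\frac\tau\pi\int_0^{\pi/2}\frac{dx}{1+2\tau\sin^2x}=\frac\tau{2\sqrt{1+2\tau}}.$$
Thus $A_1(\tau)\ge\tau\sqrt{C/(\tau+c)}$, with $(C,c)=(\frac\pi4,1)$ or $(\frac18,\frac12)$.

Discard the indices with $\tau_ja_j=0$; if none remain, there is nothing to prove. Put $D=\sum_j\tau_j^2a_j^2/(\tau_j+c)$ and $t_j=\tau_j^2a_j^2/((\tau_j+c)D)$, so that $\sum_jt_j=1$. Concavity of $h$ and a change of variables give
$$A\ge\sum_jt_ja_jA_1(\tau_j/t_j)\ge\sum_j\tau_ja_j\sqrt{\frac{Ct_j}{\tau_j+ct_j}}\ge\sum_j\tau_ja_j\sqrt{\frac{Ct_j}{\tau_j+c}}=\sqrt{CD}.$$
This proves both lower bounds. ∎

## Appendix C

**Proof of Lemma 8.** (i) Consider two solutions of (3) on $[k_0,K]$, with inputs $w$ and $\bar w$. Put
$$e(k)=\max_i\frac{\|\rho_i(k)-\bar\rho_i(k)\|_1}{s_i},\qquad a=1-\min_i\epsilon_i,\qquad D=\frac{\ell\,\|(w-\bar w)_{[k_0,K-1]}\|}{\min_i\epsilon_is_i}.$$
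Each open-loop step contracts trace distance by the factor $1-\epsilon_i$, and $|y_j-\bar y_j|\le s_je$. Change the state at time $k_1$, the signals and the input one at a time. For $k_0\le k_1<k\le K$, this gives
$$e(k)\le a^{k-k_1}e(k_1)+\gamma\max_{k_1\le l<k}e(l)+D.$$
Taking $k_1=k_0$ shows that $e\le(e(k_0)+D)/(1-\gamma)$ on $[k_0,K]$. Now choose $L\ge1$ with $\theta=a^L+\gamma<1$, and take $k_1=k-L$. Induction on $n$ yields
$$e(k)\le\frac{\theta^ne(k_0)}{1-\gamma}+\frac D{1-\theta}\qquad(k_0+nL\le k\le K).$$
With $k=K$, this is the required estimate.

For a fixed input, $D=0$ and $e(k_0)$ is uniformly bounded. Solutions started at times $k_0\to-\infty$ are therefore Cauchy at each fixed time. By continuity, their limit is a solution on $\mathbb Z$. The same estimate shows that it is unique.

(ii) Choose a small $\delta>0$ such that $\Phi_i(\delta s)\ge\delta s_i$ whenever $s_i>0$. Multiply $O_i$ by $\delta s_i/\Phi_i(\delta s)$ for these $i$, and by zero for the others. The stationary open-loop states under the signals $0$ and $\delta s$ now have outputs $0$ and $\delta s$. Both are equilibria of (3). ∎

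## Appendix D

For independent uniform signs $\sigma_1,\dots,\sigma_n$, define
$$L_d(n)=\max_f\sum_{l=1}^n|\mathbb E[\sigma_lf(\sigma)]|,\qquad f(\sigma)=o^\top P_n^{\sigma_n}\cdots P_1^{\sigma_1}\mu.$$
The maximum is over column-stochastic $d\times d$ matrices $P_l^\pm$, probability vectors $\mu$ and vectors $o\in[-1,1]^d$. It is nondecreasing in $n$. The following estimate is essentially known.

**Lemma 14.** *For fixed $d\ge2$, $L_d(n)=\Theta((\ln n)^{d-2})$ as $n\to\infty$.*

**Proof.** The objective is separately convex in $o$, $\mu$ and each $P_l^\pm$, so the maximum is attained at extreme points. Then $(1+f)/2$ is a Boolean function computed by a read-once oblivious branching program of width $d$ and length $n$. By [20, Theorem 1.5], the absolute first-level Fourier coefficients of such a function sum to $O((\ln n)^{d-2})$. This is the upper bound.

For the lower bound, we use the alternating formulas familiar from the coin problem [18], [19]. Let $f_0$ be a bit of mean $p_0$. For $1\le h\le d-1$, let $f_h$ be the NOR of $M_h$ independent copies of $f_{h-1}$. Its mean is $p_h=(1-p_{h-1})^{M_h}$. The function $f_1$ has width $2$, and each further level needs one more absorbing state. Hence $f_{d-1}$ has width $d$.

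Fix an integer $r\ge1$. At $p_0=\frac12$, choose each $M_h$ minimal subject to $p_h\le2^{-r}$ for $h\le d-2$, and $p_{d-1}\le\frac12$. Then $p_h\ge2^{-r-1}$, $p_{d-1}\ge\frac14$ and $M_h\le r2^{r+1}\le4^r$. With the $M_h$ held fixed,
$$\Big|\frac{\partial\ln p_h}{\partial\ln p_{h-1}}\Big|=\frac{M_hp_{h-1}}{1-p_{h-1}}\ge\ln\frac1{p_h}.$$
Therefore $|\partial p_{d-1}/\partial p_0|\ge\frac12(\ln2)(r\ln2)^{d-2}$. At $p_0=\frac12$, this derivative equals $\sum_l\mathbb E[\sigma_l(2f_{d-1}-1)]$. The formula reads at most $4^{r(d-1)}$ bits, so taking $r=\lfloor(\log_4n)/(d-1)\rfloor$ finishes the proof. ∎

**Proof of the classical bounds in Theorem 13.** *Lower bound.* Interpolate the signals and condition on the labels as in Appendix A, with $|v-\bar v|\le\delta$. A port step is $P_l=p_lT^++(1-p_l)T^-$. Its derivative is $c_lD_l$, where $|c_l|\le\kappa\delta$ and $D_l=p_l(1-p_l)(T^+-T^-)$.

The matrices $P_l^\pm=P_l\pm D_l$ are stochastic, because $p\pm p(1-p)\in[0,1]$. For any $o\in[-1,1]^d$, the conditional derivative of $o^\top\rho^\theta$ equals $\sum_lc_l\mathbb E[\sigma_lf]$, where $f$ is built from these matrices. It is therefore at most $\kappa\delta L_d(N)$, with $N$ geometric of mean $\tau$.

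The proof of Lemma 8(i) applies unchanged to probability vectors. Hence the loop is UC if $\kappa\,\mathbb EL_d(N)<1$. Lemma 14 and Jensen's inequality for the concave function $x\mapsto(\ln(x+e^d))^{d-2}$ give $\mathbb EL_d(N)=O((\ln\tau)^{d-2})$.

*Upper bound.* Let $\epsilon=1/(1+\tau)$ and $n=\lfloor\tau/10\rfloor\ge1$, so that $n\epsilon\le0.1$. Take data $o,\mu,P_l^\pm$ attaining $L_d(n)$. By exchanging $P_l^+$ and $P_l^-$ where necessary, assume that $\mathbb E[\sigma_lf]\ge0$ for all $l$. Both nodes have observable $o$ and reset state $\mu$.

The input is a clock of period $2n$. For $n$ steps, one node *reads* while the other *holds*, and then they exchange roles. A holding node uses $T^\pm=I$. A reading node uses $T^\pm=P_1^\pm\mu\mathbf 1^\top$ at its first step, which erases its previous state, and $T^\pm=P_l^\pm$ at step $l\ge2$. The matrices and offsets are interpolated linearly between clock values and extended as constants, so they are Lipschitz in $w$.

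Suppose that the holding node starts with output $z$. At step $l$, its output is $o^\top\mu+(1-\epsilon)^{l-1}(z-o^\top\mu)$. The final state of the reading node is thus a function $\nu(z)$ of $z$ alone. The map $G(z)=o^\top\nu(z)$ is smooth and sends $[-1,1]$ into itself.

Let $z_0$ be the final output of a reading node when all its bits are fair. Choose the offsets so that bit $l$ has mean $g(c_l(z-z_0))$, where $c_l=\kappa(1-\epsilon)^{l-1}\in[0.9\kappa,\kappa]$. Then $G(z_0)=z_0$.

With probability at least $0.9$, the reading node is not reset. In that case, the conditional derivative at $z_0$ is
$$\tfrac12\sum_lc_l\,\mathbb E[\sigma_lf]\ge0.45\,\kappa L_d(n).$$
Otherwise, the node runs a shorter program from $\mu$, and the conditional derivative is at least $-\frac12\kappa L_d(n)$. Hence $G'(z_0)\ge0.35\,\kappa L_d(n)$.

If $\kappa\ge3/L_d(n)$, then $G'(z_0)>1$, and the intermediate value theorem gives a second fixed point of $G$. Each fixed point $z$ yields a periodic solution on $\mathbb Z$ in which every reading phase ends at $\nu(z)$. The loop is therefore not UC. Thus $\kappa_{\rm c}(d,\tau)\le3/L_d(n)$, and Lemma 14 completes the proof. ∎
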